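# Calibrated Bias Correction for Imbalanced Learning: Fast Rates and Minimax Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic minority samples can bias a classifier. Lyu, Ma, Zhang and Zhang (2025) estimate this bias from the majority class and bound the excess balanced risk by order $\varepsilon_{\rm BT}+n_1^{-1/2}$, where $\varepsilon_{\rm BT}$ is the bias-transfer error and $n_1$ is the minority sample size. We introduce a calibrated correction that improves this bound, allows arbitrary imbalance, and does not need to know $\varepsilon_{\rm BT}$. Our main result concerns logistic regression, possibly misspecified. There the minority sample pays only for the effective dimension of the covariance spectrum below a threshold set by $\varepsilon_{\rm BT}$. The resulting rate can be polynomially faster than both the original correction and class reweighting, and it is minimax optimal up to logarithms under mild conditions on the spectrum. For a fixed spectrum we determine the minimax rate up to constants.

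## 1 Introduction

When one class is rare, it is common to enlarge it with synthetic observations. Any error of the generator then enters the training objective. Lyu et al. (2025) run the generator on the majority class too, measure its loss bias there, and apply that correction to the minority class. Assume that the two biases differ by at most $\varepsilon_{\rm BT}$ uniformly over the classifiers, and that the class sizes $n_0$ and $n_1$ are comparable. With their recommended sample sizes, their Theorem 3.1 bounds the excess balanced risk by

$$
\frac{n_0-n_1}{n_0}\,\varepsilon_{\rm BT}+O\big(n_1^{-1/2}\big).\tag{1.1}
$$

Class reweighting attains the second term alone, so (1.1) does not show what a transferable bias is worth.

Other recent analyses concern reweighting or uncorrected augmentation. Aghbalou et al. (2023) prove fast rates for reweighting, and Ahmad et al. (2025) study SMOTE and kernel oversampling. Xia and Klusowski (2026) bound the cost of a generator by its total variation or $\chi^2$ distance from the minority law. Ma and Zhang (2026) give an asymptotic expansion that is quadratic in the gradient bias, and Ma et al. (2026) treat ranking metrics. These guarantees for augmentation depend on the fidelity of the minority generator, which bias transfer does not require.

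The closest adaptive results come from transfer learning. Hanneke and Kpotufe (2024) combine two samples through confidence sets. For convex problems, their guarantee reduces to the better of the two single-sample bounds. Zhang et al. (2022) combine estimators one eigendirection at a time in fixed-design regression, given a bound on the distance between the parameters. Two samples can also beat either one alone under covariate shift (Zhou and Yang, 2025) and in ridge regression with power-law spectra (Shabanzadeh et al., 2026). To our knowledge, the optimal rate under uniform bias transfer has not been determined.

Our contributions are the following.

**A calibrated correction.** Under the assumptions of Lyu et al., and at any imbalance, our estimator attains order $\min\{\varepsilon_{\rm BT}+n_0^{-1/2},\,n_1^{-1/2}\}$. This preliminary bound is of the better-of-two type.

**Rates beyond the better of the two.** In logistic regression, the same estimator has a rate governed by a truncated effective dimension (Theorem 3.1). In one example it attains $n_1^{-1}\log^4 n_1$, while the original correction and reweighting incur order $n_1^{-2/3}$.

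**Minimax optimality.** We prove corresponding lower bounds (Theorem 3.2). For a fixed spectrum, the minimax excess balanced risk has exact order

$$
\frac1{n_0}+\min\left\{\frac1{n_1},\ \varepsilon_{\rm BT}^2\log^4\Big(e+\frac1{\varepsilon_{\rm BT}\sqrt{n_1}}\Big)\right\}.
$$

The construction borrows from survey calibration (Deville and Särndal, 1992), discrepancy minimization (Mansour et al., 2009) and the confidence sets of Hanneke and Kpotufe. The proofs use the effective dimension (Caponnetto and De Vito, 2007), uniform convergence of gradients (Foster et al., 2018) and moment matching (Lepski et al., 1999).

## 2 Methodology

We condition on the labels. The data are independent samples of sizes $n_0\ge n_1\ge2$ from laws $P_0,P_1$ on $\mathcal X\subseteq\mathbb R^d$. Write $Qg=\int g\,dQ$, and let $\ell_{f,y}(x)$ be the loss of $f\in\mathcal F$ at $(x,y)$. For a pair of laws $Q=(Q_0,Q_1)$, define

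$$
L_Q(f)=\tfrac12Q_0\ell_{f,0}+\tfrac12Q_1\ell_{f,1},\qquad \mathcal E(f)=L_P(f)-L_P(f^*),
$$

where $f^*$ minimizes the balanced risk $L_P$ over $\mathcal F$. We take minima over $\mathcal F$ to be attained, and suprema and estimators to be measurable.

A fitted generator $\mathcal G$ supplies synthetic laws $\tilde P_0,\tilde P_1$, with loss biases $\Delta_y(f)=(P_y-\tilde P_y)\ell_{f,y}$. Let $S_y$ be the empirical law of $\tilde n_y$ draws from $\tilde P_y$.

### 2.1 Calibrated Bias Correction

We look for laws that are compatible with the real data and under which the bias transfers as well as possible. The transfer error of a candidate pair is

$$
\operatorname{Disc}(Q)=\sup_{f\in\mathcal F}\big|(Q_1-S_1)\ell_{f,1}-(Q_0-S_0)\ell_{f,0}\big|.
$$

Split class $y$ into a main sample of size $m_y=\lceil n_y/2\rceil$, with empirical law $\widehat P_y$, and a pilot sample. Fix $\alpha\in(0,1)$. With the constants of Assumptions 3.1 and 3.2, put

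$$
b(m)=M\left(\frac{2C_{\mathcal F}}{\sqrt m}+\sqrt{\frac{\log(16/\alpha)}{2m}}\right).
$$

Let $\mathcal C_y$ be the set of laws $Q_y$ on $\mathcal X$ such that

$$
\sup_{f\in\mathcal F}|(Q_y-\widehat P_y)\ell_{f,y}|\le b(m_y).\tag{C1}
$$

### 2.2 Logistic Regression

In the *logistic model*, $\mathcal X$ lies in the unit ball and the classifiers are indexed by $\beta\in\Theta$. The set $\Theta$ is closed and convex, contains the unit ball, and lies in the ball of radius $B$. The loss is cross-entropy:

$$
\ell_{\beta,y}(x)=s\big((1-2y)\beta^\top x\big),\qquad s(z)=\log(1+e^z).
$$

The covariates may be any fixed features, including a constant. No relation between $P_0$ and $P_1$ is assumed.

Let $t=\log(64d/\alpha)$, $\gamma_y=30t/n_y$ and $\Gamma_y=\{2^j\gamma_y:j=0,1,\dots\}$. Let $\widehat\Sigma_y$ be the pilot average of $xx^\top$ in class $y$. Denote the eigenpairs of $\widehat\Sigma=(\widehat\Sigma_0+\widehat\Sigma_1)/2$ by $(\widehat\lambda_i,\widehat u_i)$, in decreasing order. Define

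$$
\mathcal W_0(\tau)=\{(\widehat\Sigma_0+\tau I)^{-1}\},\qquad
\mathcal W_1(\tau)=\Big\{W_{k,\tau}=\sum_{i>k}\frac{\widehat u_i\widehat u_i^\top}{\widehat\lambda_i+\tau}:0\le k\le d\Big\}.
$$

Write $\|v\|_W^2=v^\top Wv$ and $\mathcal Z=\{\zeta\in\mathbb C^d:\|\operatorname{Re}\zeta\|\le B+1,\ \|\operatorname{Im}\zeta\|\le1\}$. In the logistic model, membership in $\mathcal C_y$ also requires

$$
\sup_{\zeta\in\mathcal Z}|(Q_y-\widehat P_y)\ell_{\zeta,y}|\le C_0\sqrt{t/n_y}\tag{C2}
$$

and, for all $\tau\in\Gamma_y$ and $W\in\mathcal W_y(\tau)$,

$$
\sup_{\beta\in\Theta}\big\|(Q_y-\widehat P_y)\nabla_\beta\ell_{\beta,y}\big\|_W^2\le C_0\big(n_y^{-1}\widehat P_y\|x\|_W^2+\tau\big).\tag{C3}
$$

Here $C_0$ is a sufficiently large constant depending only on $B$. Constraint (C2) lets us pass from risks to their gradients. Constraint (C3) uses the minority sample separately on each lower part of the spectrum.

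**Algorithm 1 (Calibrated bias correction).**

1. Draw the synthetic samples and split the real samples.
2. Form $\mathcal C_0$ and $\mathcal C_1$. They are nonempty because $\widehat P_y\in\mathcal C_y$.
3. Choose $\widehat Q\in\mathcal C_0\times\mathcal C_1$ that minimizes $\operatorname{Disc}$ to within $b(\tilde n_1)$.
4. Return $\widehat f\in\arg\min_{f\in\mathcal F}L_{\widehat Q}(f)$.

## 3 Theoretical Properties

We use the four assumptions of Lyu et al., except that no observations need to be withheld from the generator.

**Assumption 3.1 (Bounded loss).** $0\le\ell_{f,y}\le M$ for all $f$ and $y$.

**Assumption 3.2 (Complexity).** For each $m$ and $y$, and i.i.d. $X_i$ from $P_y$ or from almost any realization of $\tilde P_y$, we have $\mathbb E\sup_f|m^{-1}\sum_{i\le m}\sigma_i\ell_{f,y}(X_i)|\le MC_{\mathcal F}/\sqrt m$. The $\sigma_i$ are independent Rademacher signs.

**Assumption 3.3 (Synthetic sampling).** Given $\mathcal G$, the synthetic draws of class $y$ are i.i.d. from $\tilde P_y$.

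**Assumption 3.4 (Uniform bias transfer).** Almost surely, $\sup_f|\Delta_1(f)-\Delta_0(f)|\le\varepsilon_{\rm BT}$.

By the contraction inequality, the logistic model satisfies Assumptions 3.1 and 3.2 with constants depending only on $B$. Put

$$
\bar\varepsilon=\varepsilon_{\rm BT}+b(\tilde n_0)+b(\tilde n_1).
$$

The last two terms can be made arbitrarily small by drawing more synthetic data.

**Proposition 3.1.** *Under Assumptions 3.1–3.4, with probability at least $1-\alpha$,*

$$
\mathcal E(\widehat f)\le\min\{3\bar\varepsilon+4b(m_0),\ 4b(m_1)\}.
$$

The second term already gives (1.1) without $\varepsilon_{\rm BT}$. A bound of the order of the first term is implicit in the proof of Lyu et al. Proposition 3.1 attains both at once, by an argument of the kind used by Hanneke and Kpotufe.

To go further, let $\Sigma_y=P_yxx^\top$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma=(\Sigma_0+\Sigma_1)/2$. For $\varepsilon\in(0,\infty]$, define the *truncated effective dimension*

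$$
D_\varepsilon(\tau)=\sum_{i:\ \tau(\lambda_i+\tau)<\varepsilon^2}\frac{\lambda_i}{\lambda_i+\tau}.
$$

It is nonincreasing in $\tau$, and $D_\infty$ is the usual effective dimension. Define

$$
r_0=\inf\{\tau>0:D_\infty(\tau)\le n_0\tau\},\qquad r_1(\varepsilon)=\inf\{\tau>0:D_\varepsilon(\tau)\le n_1\tau\}.
$$

Thus $r_0$ is the usual rate with $n_0$ observations per class, and $r_1(\infty)$ is the usual rate with $n_1$. The definitions give $r_1(\varepsilon)\le\min\{\varepsilon,\ \varepsilon^2/\lambda_d,\ r_1(\infty)\}$.

**Theorem 3.1.** *In the logistic model, suppose that Assumptions 3.3 and 3.4 hold, and let*

$$
\eta=\bar\varepsilon\log^2\big(e+\bar\varepsilon^{-1}\sqrt{t/n_1}\big).
$$

*There is a constant $C$ depending only on $B$ such that, with probability at least $1-\alpha$,*

$$
\mathcal E(\widehat f)\le C\left[r_0+\frac t{n_0}+\min\left\{\bar\varepsilon,\ \frac{\eta^2}{\lambda_d},\ r_1(\eta)+\frac t{n_1}\right\}\right],
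$$

*where $\eta^2/0=\infty$.*

The theorem improves (1.1) in two ways.

(i) When $\lambda_d$ is bounded below, the bias-transfer error is squared, up to logarithms, and the sampling error is of order $(d+t)/n_0$.

(ii) At accuracy $\tau$, directions with eigenvalue above $\eta^2/\tau$ do not count toward the minority effective dimension. The algorithm achieves this without knowing $\varepsilon_{\rm BT}$ or $\Sigma$.

For the lower bounds, let $\mathcal X$ and $\Theta$ be the unit ball, and fix positive eigenvalues with $\sum_i\lambda_i\le1/2$. The model consists of all $(P_0,P_1)$ with this spectrum, together with all nonrandom $(\tilde P_0,\tilde P_1)$ satisfying Assumption 3.4 with $\varepsilon_{\rm BT}=\varepsilon>0$. An estimator takes values in $\Theta$, and may use the real data and full knowledge of $\tilde P_0,\tilde P_1$. Let $\mathfrak M$ be the infimum of those $r$ for which some estimator has $\mathbb P(\mathcal E>r)\le1/10$ throughout the model.

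**Theorem 3.2.** *(i) If $d\le n_1$, then $\mathfrak M\ge c\{r_0+r_1(\varepsilon)\}$ for an absolute constant $c>0$.*

*(ii) For all $n_0\ge n_1\ge2$ and $\varepsilon>0$, with constants depending only on the spectrum,*

$$
\mathfrak M\asymp\frac1{n_0}+\min\left\{\frac1{n_1},\ \varepsilon^2\log^4\Big(e+\frac1{\varepsilon\sqrt{n_1}}\Big)\right\}.
$$

Part (ii) shows that the exponent of the logarithm in $\eta$ cannot be lowered. For spectra that vary with the sample sizes, the bounds match as follows.

**Corollary 3.1.** *Take $\alpha=1/10$. Suppose that $\lambda_d\ge1/n_1$, or that $d\le n_1$ and $r_0+r_1(\varepsilon)\ge1/n_1$. Then, with absolute constants,*

$$
c\le\frac{\mathfrak M}{r_0+r_1(\varepsilon)}\le C\Big\{t+\log^4\big(e+\varepsilon^{-1}\sqrt{t/n_1}\big)\Big\}.
$$

Under these conditions, bias correction helps in the minimax sense exactly when $r_0+r_1(\varepsilon)\ll r_1(\infty)$, up to logarithms.

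## 4 An Example

Let $n_1=N$ be large, let $\alpha$ be fixed, and let $n_0,\tilde n_0,\tilde n_1\gtrsim N^{4/3}$. Take

$$
d=\lceil N^{1/3}\rceil+1,\qquad\lambda_1=\dots=\lambda_{d-1}=\frac1{4d},\qquad\lambda_d=\varepsilon_{\rm BT}=N^{-2/3}.
$$

At $\tau=4d\eta^2+1/N$, only the last eigenvalue can contribute to $D_\eta(\tau)$, so $r_1(\eta)\le\tau$. Also $r_0\le d/n_0$ and $\eta\lesssim N^{-2/3}\log^2N$. Theorem 3.1 gives

$$
\mathcal E(\widehat f)\lesssim N^{-1}\log^4N.
$$

Each of the following procedures has worst-case excess risk at least of order $N^{-2/3}$.

- **Any estimator that ignores the generator, including reweighting.** Apply Lemma 3(b) below with $J=\{1,\dots,d-1\}$, $m=N$, $\tau=(d-1)/(2N)$ and $\varepsilon=1$. Then replace the unused generator by an exact one.
- **Any estimator that ignores the real minority sample.** Apply Lemma 3(b) with $J=\{d\}$, $m=1$ and $\tau=\varepsilon_{\rm BT}/2$.
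- **The estimator of Lyu et al., for large $n_0$.** On the instances of the preceding item, with their recommended sample sizes, its objective converges uniformly as $n_0\to\infty$ to the risk $L_{(\nu,\nu)}$ in the proof of Lemma 3. The unique minimizer of that risk is $0$, and $\mathcal E(0)\ge\tau/128$ by (A.8).

## 5 Discussion

Under bias transfer, the generator and the real minority sample are useful on different parts of the spectrum, and calibration combines them without tuning to $\varepsilon_{\rm BT}$.

Several limitations remain. (i) The fast rates are proved for logistic regression on fixed features; for arbitrary classes we prove only Proposition 3.1. (ii) For varying spectra a logarithmic gap remains, and we do not claim optimality outside the conditions of Corollary 3.1. (iii) The calibration step is convex but infinite-dimensional, and we give no efficient implementation. (iv) Bias transfer is assumed, not verified for a particular generator.

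## Appendix A: Proofs of Main Results

Unless stated otherwise, $C$ depends only on $B$ and may change between lines. We use the following known results.

**(F1)** (Lyu et al., 2025, Lemma 2.) Under Assumptions 3.1 and 3.2, the average loss over $m$ i.i.d. observations is within $b(m)$ of its mean, uniformly in $f$, with probability at least $1-\alpha/8$.

**(F2)** (Tropp, 2012.) Independent centered symmetric $d\times d$ matrices with $\|Z_i\|\le a$ and $\|\sum\mathbb EZ_i^2\|\le v$ satisfy $\mathbb P(\|\sum Z_i\|\ge u)\le2d\exp\{-u^2/(2v+2au/3)\}$.

**(F3)** (Bousquet, 2002.) Let $Z=\sup_g(\widehat P-P)g$ for a sample of size $m$, where $|g|\le a$ and $Pg^2\le v$. With probability at least $1-e^{-u}$, we have $Z\le2\mathbb EZ+C(\sqrt{vu/m}+au/m)$. For a single $g$ with values in $[0,a]$, Bernstein's inequality gives each of $\widehat Pg\le2Pg+Cau/m$ and $Pg\le2\widehat Pg+Cau/m$ with the same probability.

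**(F4)** (Maurer, 2016.) If $|\psi_i(\theta)-\psi_i(\theta')|\le\|\phi_i(\theta)-\phi_i(\theta')\|$ for vector-valued $\phi_i$, then $\mathbb E\sup_\theta\sum_i\sigma_i\psi_i(\theta)\le\sqrt2\,\mathbb E\sup_\theta\sum_{i,j}\sigma_{ij}\phi_{ij}(\theta)$.

**(F5)** (Classical; see DeVore and Lorentz, 1993.) A function that is analytic and bounded by $K$ in the Bernstein ellipse of $[0,1]$ with parameter $\varrho>1$ is within $2K\varrho^{-m}/(\varrho-1)$ of a polynomial of degree at most $m$ on $[0,1]$. A polynomial $p$ of degree at most $m$ satisfies Markov's inequality $\max_{[0,1]}|p'|\le2m^2\max_{[0,1]}|p|$. It also satisfies $\max_{|z|=1}|p(z)|\le(1+\sqrt2)^m\max_{[-1,1]}|p|$, which bounds each of its coefficients.

### A.1 Concentration in the Logistic Model

Write $A_\tau=\Sigma+\tau I$. Fix an eigenbasis of $\Sigma$, and let $\Pi_k$ project onto its first $k$ vectors. Let $P'$ be the average of the two pilot empirical laws.

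**Lemma 1.** *With probability at least $1-\alpha/2$, the following hold for $y=0,1$.*

*(a) $\pm(\widehat\Sigma_y-\Sigma_y)\preceq(\Sigma_y+\gamma_yI)/2$.*

*(b) $P_y$ satisfies (C2) and (C3).*

*(c) $\widehat P_y\|x\|_W^2\le2P_y\|x\|_W^2+C$ for all $\tau\in\Gamma_y$ and $W\in\mathcal W_y(\tau)$.*

*(d) $P'\|x-\Pi_kx\|_{A_\tau^{-1}}^2\le2\sum_{i>k}\lambda_i/(\lambda_i+\tau)+C$ for all $\tau\in\Gamma_1$ and $0\le k\le d$.*

*Proof.* Each half of class $y$ has size $m\ge n_y/3$. Apply (F2) to the centered outer products of $(\Sigma_y+\gamma_yI)^{-1/2}x$, divided by $m$, with $a=v=1/(m\gamma_y)$ and $u=1/2$. For each $y$, part (a) fails with probability at most $2de^{-3m\gamma_y/28}\le2de^{-t}$. Since $\gamma_0\le\gamma_1$, part (a) implies

$$
\tfrac12A_\tau\preceq\widehat\Sigma+\tau I\preceq\tfrac32A_\tau\qquad(\tau\ge\gamma_1).\tag{A.1}
$$

The same comparison holds between $\widehat\Sigma_0+\tau I$ and $\Sigma_0+\tau I$ for $\tau\ge\gamma_0$.

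The function $s$ is analytic for $|\operatorname{Im}z|<\pi$, and $|s'|\le1$ for $|\operatorname{Im}z|\le1$. Apply symmetrization and (F4) to the real and imaginary parts of $\pm(\ell_{\zeta,y}-\log2)$, with $\phi_i=(\operatorname{Re}\zeta^\top x_i,\operatorname{Im}\zeta^\top x_i)$. This bounds the mean of the supremum in (C2), at $Q_y=P_y$, by $C/\sqrt m$. These functions are bounded by $B+2$, so the bounded differences inequality gives (C2) except with probability $e^{-t}$.

Now condition on pilot samples satisfying (a). Fix $\tau=2^j\gamma_y$ and $W\in\mathcal W_y(\tau)$, and put $w=W^{1/2}x$. Then $\|w\|^2\le1/\tau$. By (A.1), its analogue for class 0, and $\Sigma_1\preceq2\Sigma$, we also have $P_yww^\top\preceq4I$. The left side of (C3) at $Q_y=P_y$ is $Z^2$, where

$$
Z=\sup_{\beta\in\Theta,\ \|\theta\|\le1}(\widehat P_y-P_y)\big[s'((1-2y)\beta^\top x)\,\theta^\top w\big].
$$

Symmetrization and (F4), with $\phi_i=\sqrt2\,(\theta^\top w_i,\ \|w_i\|\beta^\top x_i)$, give $\mathbb EZ\le C(P_y\|x\|_W^2/m)^{1/2}$. Apply the three bounds of (F3) with $u=2^jt$, noting that $u/m\le\tau/10$ and $1/n_y\le\tau$. Except with probability $3e^{-u}$, we obtain (c) and

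$$
Z^2\le C\big(n_y^{-1}P_y\|x\|_W^2+\tau\big)\le C_0\big(n_y^{-1}\widehat P_y\|x\|_W^2+\tau\big).
$$

For (d), apply the scalar bound in (F3) to each pilot sample, with $a=1/\tau$ and $u=n_1\tau/30$.

Finally, $\sum_{j\ge0}e^{-2^jt}\le2e^{-t}$. The total failure probability is therefore at most $\{4d+2+6(d+2)+4(d+1)\}e^{-t}\le32de^{-t}=\alpha/2$. ∎

### A.2 Proof of Proposition 3.1

Apply (F1) to the two main samples and, conditionally on $\mathcal G$, to the two synthetic samples. In the logistic model, also intersect with the event of Lemma 1. With probability at least $1-\alpha$, we then have $P\in\mathcal C_0\times\mathcal C_1$ and $\operatorname{Disc}(P)\le\bar\varepsilon$. Hence $\operatorname{Disc}(\widehat Q)\le2\bar\varepsilon$.

Define

$$
R_y(f)=(P_y-\widehat Q_y)\ell_{f,y},\qquad\Psi=R_1-R_0,\qquad H=L_P-L_{\widehat Q}=\tfrac12(R_0+R_1)=R_0+\tfrac12\Psi.
$$

On $\mathcal F$ we have $|R_y|\le2b(m_y)$ and $|\Psi|\le\operatorname{Disc}(P)+\operatorname{Disc}(\widehat Q)\le3\bar\varepsilon$. Since $\widehat f$ minimizes $L_{\widehat Q}$,

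$$
\mathcal E(\widehat f)\le H(\widehat f)-H(f^*).\tag{A.2}
$$

The two expressions for $H$ give the two bounds. ∎

### A.3 Proof of Theorem 3.1

**Lemma 2.** *Let $\chi$ be analytic and bounded by $K$ within distance $r$ of $[0,1]$. Suppose that $\chi$ is real and $|\chi|\le a$ on $[0,1]$. Then $|\chi'(0)|\le C_r\,a\log^2(e+K/a)$.*

*Proof.* By Cauchy's estimate, $|\chi'|\le2K/r$ within distance $r/2$ of $[0,1]$. That region contains a Bernstein ellipse with parameter $\varrho=\varrho(r)>1$. By (F5), $\chi'$ is within $\delta=C_rK\varrho^{-m}$ of a polynomial $q$ of degree at most $m-1$ on $[0,1]$. The polynomial $\chi(0)+\int_0^zq$ is bounded by $a+\delta$ there. Markov's inequality gives $|\chi'(0)|\le\delta+2m^2(a+\delta)$. Take $m=\lceil\log(e+K/a)/\log\varrho\rceil$. ∎

We work on the event of Section A.2. Write $\mathcal E=\mathcal E(\widehat\beta)$ and $h=\widehat\beta-\beta^*$. First-order optimality of $\beta^*$ and the bound $\nabla^2L_P\succeq s''(B)\Sigma$ on $\Theta$ give $\|h\|_\Sigma^2\le C\mathcal E$. Since $\|h\|\le2B$,

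$$
\|h\|_{A_\tau}^2\le C(\mathcal E+\tau)\qquad(\tau>0).\tag{A.3}
$$

**Step 1: the gradient of the transfer error.** For $\beta,\beta'\in\Theta$, let $\chi(z)=\Psi(\beta+z(\beta'-\beta))$. When $z$ is within $1/(2B)$ of $[0,1]$, the argument lies in $\mathcal Z$, so (C2) gives $|\chi(z)|\le4C_0\sqrt{t/n_1}$. On $[0,1]$ we have $|\chi|\le3\bar\varepsilon$. Lemma 2 yields $|\langle\nabla\Psi(\beta),\beta'-\beta\rangle|\le C\eta$. Taking $\beta'=\pm\theta$ for a unit vector $\theta$ and subtracting, we get

$$
\sup_{\beta\in\Theta}\|\nabla\Psi(\beta)\|\le C\eta.\tag{A.4}
$$

**Step 2: the majority error.** Let $\tau_0$ be the least element of $\Gamma_0$ exceeding $r_0$, so that $\tau_0\le2r_0+\gamma_0$. Put $W=(\widehat\Sigma_0+\tau_0I)^{-1}$. Since $\Sigma_0\preceq2\Sigma$, Lemma 1(a) gives $W\succeq A_{\tau_0}^{-1}/3$ and

$$
P_0\|x\|_W^2\le2\operatorname{tr}\{\Sigma_0(\Sigma_0+\tau_0I)^{-1}\}\le4D_\infty(\tau_0)\le4n_0\tau_0.
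$$

Both $P_0$ and $\widehat Q_0$ satisfy (C3). With Lemma 1(c), this gives

$$
\sup_{\beta\in\Theta}\|\nabla R_0(\beta)\|_{A_\tau^{-1}}^2\le C\tau_0\qquad(\tau\ge\tau_0).\tag{A.5}
$$

Insert $H=R_0+\Psi/2$ into (A.2). By (A.3)–(A.5) and the mean value theorem,

$$
\mathcal E\le C\sqrt{\tau_0(\mathcal E+\tau_0)}+C\min\big\{\bar\varepsilon,\ \eta\sqrt{\mathcal E/\lambda_d}\big\}.
$$

Therefore

$$
\mathcal E\le C\big(\tau_0+\min\{\bar\varepsilon,\ \eta^2/\lambda_d\}\big).\tag{A.6}
$$

Let $\tau$ be the least element of $\Gamma_1$ exceeding $\max\{\tau_0,r_1(\eta)\}$. Then $\tau\le2\tau_0+2r_1(\eta)+\gamma_1$, so it remains to prove $\mathcal E\le C\tau$. If $\tau>\eta/2$, this follows from (A.6) because $\eta\ge\bar\varepsilon$. Assume from now on that $\tau\le\eta/2$.

**Step 3: the minority error on the lower spectrum.** Let $k$ be the number of indices with $\tau(\lambda_i+\tau)\ge\eta^2$. Then $\lambda_i\ge3\tau$ for $i\le k$, and

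$$
D:=\sum_{i>k}\frac{\lambda_i}{\lambda_i+\tau}=D_\eta(\tau)\le n_1\tau.
$$

Put $\Pi=\Pi_k$, $\widehat A=\widehat\Sigma+\tau I$ and $W=W_{k,\tau}$, so that $W\preceq\widehat A^{-1}\preceq2A_\tau^{-1}$. We must show that the $k$ leading population directions contribute little to $P_1\|x\|_W^2$, although $W$ is built from estimated eigenvectors.

Let $U=P'\|x-\Pi x\|_{A_\tau^{-1}}^2$. Lemma 1(d) gives $U\le2D+C$. Under $P'$, the second moment matrix of $\widehat A^{-1/2}x$ has eigenvalues $\widehat\lambda_i/(\widehat\lambda_i+\tau)$. The sum of the last $d-k$ of them is the least mean squared distance from $\widehat A^{-1/2}x$ to a $k$-dimensional subspace. Since $\widehat A^{-1/2}\Pi x$ lies in such a subspace,

$$
P'\|x\|_W^2=\sum_{i>k}\frac{\widehat\lambda_i}{\widehat\lambda_i+\tau}\le P'\|x-\Pi x\|_{\widehat A^{-1}}^2\le2U.
$$

Hence $P'\|\Pi x\|_W^2\le2P'\|x\|_W^2+2P'\|x-\Pi x\|_W^2\le8U$. Lemma 1(a), together with $\lambda_i\ge3\gamma_1$ for $i\le k$, gives $\Pi\Sigma\Pi\preceq3\Pi\widehat\Sigma\Pi$. It follows that

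$$
\tfrac12P_1\|x\|_W^2\le\operatorname{tr}(W\Sigma)\le\operatorname{tr}(W\Pi\Sigma\Pi)+2D\le24U+2D\le Cn_1\tau.
$$

Both $P_1$ and $\widehat Q_1$ satisfy (C3). With Lemma 1(c), this gives

$$
\sup_{\beta\in\Theta}\|\nabla R_1(\beta)\|_W^2\le C\tau.\tag{A.7}
$$

**Step 4: combining the two parts.** Let $h'$ be the projection of $h$ onto the span of $\widehat u_1,\dots,\widehat u_k$. By (A.2) and the mean value theorem, at some point of $\Theta$,

$$
2\mathcal E\le\langle\nabla R_0,h+h'\rangle+\langle\nabla R_1,h-h'\rangle+\langle\nabla\Psi,h'\rangle.
$$

Each term is at most $C\sqrt\tau\,\|h\|_{\widehat A}$:

- For the first, use (A.5), (A.1) and $\|h'\|_{\widehat A}\le\|h\|_{\widehat A}$.
- The second is at most $\|\nabla R_1\|_W\|h\|_{\widehat A}$, so (A.7) applies.
- The third vanishes if $k=0$. Otherwise (A.1) gives $\widehat\lambda_k+\tau\ge(\lambda_k+\tau)/2\ge\eta^2/(2\tau)$. Thus $\|h'\|\le\sqrt{2\tau}\,\|h\|_{\widehat A}/\eta$, and (A.4) applies.

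By (A.1) and (A.3), $\mathcal E\le C\sqrt{\tau(\mathcal E+\tau)}$. Hence $\mathcal E\le C\tau$. ∎

### A.4 Proof of Theorem 3.2

Let $\varphi(z)=\log(2\cosh(z/2))$, so that $s(\pm z)=\varphi(z)\pm z/2$. This function is even, $|\varphi'|\le1/2$, and $1/6\le\varphi''\le1/4$ on $[-1,1]$. Let $\mathbf e_i$ be the coordinate vectors.

**Lemma 3.** *Let $J\subseteq\{1,\dots,d\}$, $m\ge|J|$ and $\tau>0$ satisfy $\sum_{i\in J}\lambda_i/(\lambda_i+\tau)\ge m\tau$. Suppose that one of the following holds:*

*(a) $m=n_0$;*

*(b) the estimator uses at most $m$ minority observations, and $\tau(\lambda_i+\tau)\le\varepsilon^2$ for all $i\in J$.*

*Then, at some member of the model, the estimator has $\mathcal E\ge\tau/3072$ with probability at least $1/7$.*

*Proof.* We use Assouad's method. Let $\kappa=m\tau/\sum_{i\in J}\{\lambda_i/(\lambda_i+\tau)\}\le1$, and put

$$
p_i=\lambda_i+\frac{\mathbf 1\{i\in J\}}{2m},\qquad a_i=\sqrt{\frac{\lambda_i}{p_i}},\qquad\delta_i=\frac{\mathbf 1\{i\in J\}}4\sqrt{\frac\kappa{mp_i}}.
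$$

Then $\sum p_i\le1$, $a_i\le1$ and $\delta_i<1/2$. For $\omega\in\{\pm1\}^d$, let $\nu_\omega$ put mass $p_i(1\pm\omega_i\delta_i)/2$ at $\pm a_i\mathbf e_i$ and the remaining mass at $0$. Let $\nu$ be the same law with every $\delta_i$ replaced by $0$. All these laws have second moment matrix $\operatorname{diag}(\lambda_i)$. The mean $v$ of $\nu_\omega$ has $v_i=\omega_i\sqrt{\kappa\lambda_i/m}/4$ on $J$ and vanishes elsewhere, so

$$
\sum_i\frac{v_i^2}{\lambda_i+\tau}=\frac\tau{16}.
$$

Take $\tilde P_0=\tilde P_1=\nu$ and $P_1=\nu_\omega$. In case (a), take $P_0=\nu_{-\omega}$, which gives $\Delta_0(\beta)=\Delta_1(\beta)=-\beta^\top v/2$. In case (b), take $P_0=\nu$, which gives $\Delta_0=0$ and $|\Delta_1|\le\|v\|/2\le\varepsilon$. In both cases the instance belongs to the model, and

$$
L_P(\beta)=\text{const}+\sum_i\{p_i\varphi(a_i\beta_i)-g_i\omega_i\beta_i\},
$$

where $g_i=|v_i|/2$ in case (a) and $g_i=|v_i|/4$ in case (b). The vector with coordinates $v_i/(\lambda_i+\tau)$ lies in the unit ball. Comparing it with $0$ gives

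$$
\mathcal E(0)\ge\frac\tau{64}-\frac\tau{128}=\frac\tau{128}.\tag{A.8}
$$

By symmetry, the minimizer is $(\omega_iw_i)_i$, where $w_i\ge0$ and the Lagrange multiplier $\xi\ge0$ do not depend on $\omega$. Since $\varphi\ge\varphi(0)$, we have $\sum g_iw_i\ge\mathcal E(0)$.

Let $F_i(u)=p_i\varphi(a_iu)-g_iu+\xi u^2$. Then $F_i'(w_i)=0$ and $F_i'(0)=-g_i$. On $[-1,1]$, $F_i''$ lies between $\vartheta_i=\lambda_i/6+2\xi$ and $3\vartheta_i/2$. Therefore, for $u\le0$,

$$
F_i(u)-F_i(w_i)\ge F_i(0)-F_i(w_i)\ge\vartheta_iw_i^2/2\ge g_iw_i/3.
$$

By complementary slackness, every $\beta$ in the unit ball satisfies

$$
\mathcal E(\beta)\ge\sum_i\{F_i(\omega_i\beta_i)-F_i(w_i)\}\ge\frac13\sum_{i\in J}g_iw_i\,\mathbf 1\{\omega_i\beta_i\le0\}.
$$

Flipping $\omega_i$ changes the law of at most $2m$ of the observations used. For each of them, the Kullback–Leibler divergence is $p_i\delta_i\log\frac{1+\delta_i}{1-\delta_i}\le3p_i\delta_i^2\le3/(16m)$. By Pinsker's inequality, the two laws of the data are within $1/2$ in total variation.

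For uniform $\omega$, it follows that $\mathbb P(\omega_i\widehat\beta_i\le0)\ge1/4$. The fraction of wrong signs, weighted by $g_iw_i$, thus has mean at least $1/4$. So it is at least $1/8$ with probability at least $1/7$, and on that event $\mathcal E(\widehat\beta)\ge\mathcal E(0)/24$. ∎

*Proof of part (i).* For $\tau<r_0$, apply case (a) with $J=\{1,\dots,d\}$. For $\tau<r_1(\varepsilon)$, apply case (b) with $m=n_1$ and $J$ the index set of $D_\varepsilon(\tau)$. ∎

The logarithm in part (ii) comes from a perturbation whose loss is uniformly small but has a large slope.

**Lemma 4.** *There is an absolute constant $\Lambda>1$ with the following property. For each integer $k\ge1$, there is a symmetric signed measure $\mu$ on $[-1,1]$, of total variation $\|\mu\|\le\Lambda^k$, such that $\int d\mu=\int x^2d\mu=0$ and $\chi(u)=\int\varphi(ux)\,d\mu(x)$ satisfies*

$$
\max_{[-1,1]}|\chi|\le1,\qquad\chi'(1)\ge2k^2.
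$$

*Proof.* The product $\cosh(z/2)=\prod_{l\ge0}\{1+z^2/((2l+1)\pi)^2\}$ gives, for $|z|<\pi$,

$$
\varphi(z)=\log2+\sum_{j\ge1}c_jz^{2j},\qquad1\le j\pi^{2j}|c_j|\le2.
$$

Let $T_{2k}$ be the Chebyshev polynomial, and put $q(u)=u^4T_{2k}(u)=\sum_{j=2}^{k+2}q_ju^{2j}$. Then $|q|\le1$ on $[-1,1]$ and $q'(1)=4k^2+4$. By (F5), $|q_j|\le6^k$. Hence $\sum_j|q_j/c_j|\le\Lambda_0^k$ for an absolute constant $\Lambda_0$.

Fix an integer $N_0\ge3$ with $\Lambda_0(2/3)^{N_0}\le1$, and let $N=N_0k$. On polynomials of degree at most $2N$, define a linear functional that sends $x^{2j}$ to $q_j/c_j$ for $2\le j\le k+2$ and all other monomials to zero. By (F5), its norm with respect to the uniform norm on $[-1,1]$ is at most $6^N\Lambda_0^k$. The Hahn–Banach and Riesz theorems represent it by a measure $\mu$ of no larger norm, which we may symmetrize.

Now $\chi-q=\sum_{j>N}c_ju^{2j}\int x^{2j}d\mu$. On $[-1,1]$, this function and its derivative are bounded by

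$$
4\|\mu\|\sum_{j>N}\pi^{-2j}\le\Lambda_0^k(2/3)^N\le1.
$$

The measure $\mu/2$ has the required properties, with $\Lambda=6^{N_0}\Lambda_0$. ∎

*Proof of part (ii).* For the upper bound, apply Theorem 3.1 with $\alpha=1/10$ and enough synthetic draws that $\bar\varepsilon\le2\varepsilon$. Then use $r_0\le d/n_0$ and $r_1(\eta)\le d/n_1$.

For the lower bound, Lemma 3(a) with $J=\{1\}$ and $\tau=\lambda_1/n_0$ gives $\mathfrak M\gtrsim1/n_0$. If $\varepsilon\Lambda>\lambda_1/(4\sqrt{n_1})$, then Lemma 3(b) with $J=\{1\}$, $m=n_1$ and $\tau=\lambda_1^2/(16\Lambda^2n_1)$ gives $\mathfrak M\gtrsim1/n_1$, which suffices.

Otherwise, let $k\ge1$ be the largest integer with $\varepsilon\Lambda^k\le\lambda_1/(4\sqrt{n_1})$. Then $k\gtrsim\log(e+1/(\varepsilon\sqrt{n_1}))$. Place the measure $\mu$ of Lemma 4 on the first coordinate axis.

Build a symmetric law $\nu$ as follows. Start from $\lambda_1|\mu|/\|\mu\|$, add atoms at $\pm\mathbf e_i$ until the second moment matrix is $\operatorname{diag}(\lambda_i)$, and put the remaining mass at $0$. This is possible because $\lambda_1+\sum\lambda_i\le1$. Set

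$$
dP_0=d\tilde P_0=2s'(-x_1)\,d\nu,\qquad d\tilde P_1=2s'(x_1)\,d\nu,\qquad P_1^\pm=\tilde P_1\pm\varepsilon\mu.
$$

Since $2s'(-1)>1/2$ and $\varepsilon\|\mu\|\le\lambda_1/4$, both $P_1^\pm$ are probability laws and dominate $\lambda_1|\mu|/(4\|\mu\|)$. Both instances have the prescribed spectrum, with $\Delta_0=0$ and $|\Delta_1(\beta)|=\varepsilon|\chi(\beta_1)|\le\varepsilon$. So they belong to the model.

The chi-square divergence between $P_1^+$ and $P_1^-$ is at most $16\varepsilon^2\|\mu\|^2/\lambda_1\le1/(2n_1)$. The two laws of the data therefore have Kullback–Leibler divergence at most $1/2$, and total variation distance at most $1/2$.

Each balanced risk is a sum of functions of single coordinates, and those with $i\ge2$ are minimized at $0$. The first function has second derivative in $[\lambda_1/6,\lambda_1/4]$ on $[-1,1]$. Without the perturbation its derivative at $1$ is zero. With the perturbation that derivative is $\pm g$, where

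$$
\varepsilon k^2\le g=\varepsilon\chi'(1)/2\le\lambda_1/16.
$$

Hence the two minimizers satisfy $u^-=1$ and $u^+\le1-4g/\lambda_1$, and the excess risks are at least $\lambda_1(\beta_1-u^\pm)^2/12$. In one of the two instances, any estimator has $|\widehat\beta_1-u^\pm|\ge2g/\lambda_1$ with probability at least $1/4$. Thus $\mathfrak M\ge g^2/(3\lambda_1)\gtrsim\varepsilon^2k^4$. ∎

### A.5 Proof of Corollary 3.1

Either hypothesis implies $d\le n_1$, so the lower bound is Theorem 3.2(i).

For the upper bound, apply Theorem 3.1 with $\bar\varepsilon\le2\varepsilon$. Then $\eta\le K\varepsilon$, where $K=2\log^2(e+\varepsilon^{-1}\sqrt{t/n_1})\ge1$. The definition of $D_\varepsilon$ gives $D_{K\varepsilon}(K^2\tau)\le D_\varepsilon(\tau)$, so $r_1(\eta)\le K^2r_1(\varepsilon)$. This proves the claim whenever $r_0+r_1(\varepsilon)\ge1/(2n_1)$.

In the remaining case, $\lambda_d\ge1/n_1$ and $r_1(\varepsilon)<1/(2n_1)$. For $r_1(\varepsilon)<\tau<1/(2n_1)$, we have $D_\varepsilon(\tau)<1/2$, while each possible summand exceeds $2/3$. The sum is therefore empty, and $\varepsilon^2\le\tau(\lambda_d+\tau)\le2\tau\lambda_d$. Hence $\eta^2/\lambda_d\le2K^2r_1(\varepsilon)$. Finally, $\lambda_1\ge1/n_0$ implies $r_0\ge1/(2n_0)$, so $t/n_0\le2tr_0$. ∎
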